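# MDS-Coded Distributed Caching in a Poisson Cluster: Exact Session Statistics and Delay Bounds at Every Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the download delay in the caching network of Piemontese and Graell i Amat. Devices enter a cluster according to a Poisson process, cache symbols of a maximum distance separable (MDS) code of dimension $k$, and share one device-to-device (D2D) link. The existing analysis rests on recursions over infinite series and on approximations without error bounds. We find the exact distribution of the number of symbols collected in a contention-free D2D session, for every device lifetime distribution with finite mean. For exponential lifetimes it has a finite closed form. We then give an explicit expression for the average delay with contention. Suppose that $k\ge2$, that D2D download is at least as fast as download from the base station, and that devices leave with hazard rate at most $\mu$. Then the true delay is within a factor $1\pm48\mu\tau$ of this expression, where $\tau$ is the D2D transfer time of a file, whatever the load, cluster size and update interval. For exponential lifetimes and any $\mu\tau$, we also determine the limiting delay when $k$ and the number of caching devices grow proportionally at a fixed request load, and the redundancy at which this limit stops improving. Finally, we show that the earlier treatment of contention can overstate the delay saving by an arbitrarily large factor.

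## I. Introduction

Caching popular files near the users shortens downloads and relieves the base station (BS). The caches were placed in small BSs in [1] and in the mobile devices in [2], where files are exchanged by device-to-device (D2D) communication. Since a device takes its cache with it when it leaves, it is natural to protect the content with an erasure correcting code. The communication cost of doing so under Poisson roaming was studied in [3], [4].

The download delay was first analyzed in this setting by Piemontese and Graell i Amat, for one file in [5] and for a library in [6]. A journal version appeared as [7]; our comparisons and statement numbers refer to the text of [6]. Its main result, [6, Theorem 1], gives the average number $\eta$ of symbols obtained by D2D communication and the corresponding time $\overline T_\eta$, for maximum distance separable (MDS) codes and exponential lifetimes. These quantities are computed by a recursion over infinite series, which starts from an approximate description of the cluster at the time of a request. Contention for the D2D link is handled by a second approximation, which treats the state of the link as independent of the state of the cluster. Both approximations are supported by simulation.

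In [8], MDS codes were optimized for an $\mathsf M/\mathsf G/\infty$ model of the devices in range, with instantaneous transfers and no contention. In [9], the effect of mobility on the success probability of a transfer was studied. We are not aware of an exact solution, or of an error bound, for the model of [6].

In this paper, we keep the protocol of [6] and prove three results.

- Theorem 1 gives $\eta$, $\overline T_\eta$ and the underlying distribution exactly, for every lifetime distribution with finite mean. In the exponential case the answer is a finite sum.
- Theorem 2 gives the delay with contention up to an explicit error, for lifetimes with bounded hazard rate and a D2D link no slower than the BS. For $k\ge2$, the bound on the relative error depends only on how likely a device is to leave during one file transfer.
- Theorem 3 covers fast mobility as well. For exponential lifetimes it gives the exact limit of the delay for large codes, with error $O(k^{-1/2})$.

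The contention term in Theorem 2 follows the idea of the pointwise stationary approximation of Green and Kolesar [10]. Whitt [11] proved its asymptotic correctness for time-dependent birth–death queues, and corrections for slowly changing Markov chains are given in [12]. Here the environment is random and also determines the service times, and the bound is non-asymptotic. That averaging a time-varying load tends to underestimate blocking was noted in [13]. Our tools are standard: the Mecke equation [14], Campbell's formula [15], and the Poisson equation of a Markov chain [16].

Section II describes the model, and Section III expresses the delay through stationary expectations. Sections IV, V and VI contain the three theorems. Section VII gives numerical values and a comparison with [6], and Section VIII concludes.

*Notation.* We write $\pi_m(\rho)=e^{-\rho}\rho^m/m!$ and $z^+=\max\{z,0\}$. The indicator of an event is $\mathbb 1\{\cdot\}$. The random variables (RVs) $\xi_0,\xi_1,\dots$ are independent and exponential with mean one. The Mecke equation [14, Theorem 4.1] states that, for a Poisson process $\Xi$ with intensity measure $m$ and measurable $g\ge0$,
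$$\mathbb E\sum_{x\in\Xi}g(x,\Xi)=\int\mathbb E\,g(x,\Xi\cup\{x\})\,m(dx).$$

## II. System Model

We consider one cluster of mobile devices, called nodes. The model is that of [6], except that the lifetime distribution is general.

*Data allocation and coding strategy.* Each cached file is encoded with an MDS code of dimension $k$. Every storage node holds one symbol of each cached file, and different nodes hold different symbols. Each request is independently for a cached file with probability $h\in(0,1]$, in which case we call it a hit.

*Arrival-departure model.* Nodes have independent, identically distributed lifetimes $T_\ell>0$ with mean $1/\lambda<\infty$, and arrive as a Poisson process of rate $M_{\rm c}\lambda$. Each is independently a storage node with probability $n_{\rm c}/M_{\rm c}$, where $0<n_{\rm c}\le M_{\rm c}$. Define
$$\Phi(t)=\lambda\int_t^\infty\Pr\{T_\ell>s\}\,ds. \tag{1}$$
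This function is strictly decreasing as long as it is positive. Exponential lifetimes of rate $\mu$ give $\Phi(t)=e^{-\mu t}$.

*List update.* Every $\Delta$ time units, the BS announces the storage nodes then in the cluster. A node is *listed* if it was in the last announcement. In steady state, the age $U$ of the list is uniform on $[0,\Delta)$ and independent of the arrivals and departures. For instantaneous update, $\Delta=0$, we set $U=0$.

*Data delivery.* Each node issues requests as a Poisson process of rate $\omega>0$. A miss needs $k$ symbols from the BS. A hit needs $k-1$ symbols if the requester is listed, and $k$ otherwise.

A hit that finds the D2D link idle starts a *session*, which is a sequence of attempts. In each attempt, the requester chooses a helper uniformly among the other nodes that were listed at the time of the request, are still present, and have not yet been used. The attempt delivers a symbol if a helper exists and both nodes stay for the next $t_{\rm d}$ time units. It occupies the link for $t_{\rm d}$ time units even if it fails. The session ends after the first failure, or when no more symbols are needed.

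The BS then supplies the missing symbols, taking $t_{\rm bs}$ time units for each. A hit that finds the link busy obtains all the symbols it needs from the BS. Downloads from the BS do not delay each other. We put
$$\tau=kt_{\rm d},\qquad T_{\rm ref}=kt_{\rm bs}.$$

## III. File Average Download Delay

Let $N(t)$ be the number of nodes in the cluster at time $t$ and $X(t)$ the number of listed nodes among them. Let $I(t)$ be the indicator that the link is idle just before $t$. We omit the argument at $t=0$, and denote by $\mathcal F$ the history up to time $0$.

For a node $x$ present at time $0$, let $R_x$ be the indicator that it is listed. Imagine that $x$ starts a session at time $0$, regardless of the state of the link. Let $K_x$ be the number of symbols it obtains and $L_x$ its number of attempts, so that
$$L_x=\min\{k-R_x,\,K_x+1\}. \tag{2}$$
Put $K=\sum_xK_x$ and $L=\sum_xL_x$.

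We attach such an imagined session to every request. The averages of $R_x$, $K_x$ and $t_{\rm d}L_x$ over all requests are denoted by $p_{\rm s}$, $\eta$ and $\overline T_\eta$. These are the quantities in [6, Theorem 1], which likewise does not condition on the state of the link. The average of the actual delay is denoted by $\overline T_{\rm dw}$.

**Proposition 1.** *These long-run averages exist almost surely, and*
$$p_{\rm s}=\frac{\mathbb EX}{M_{\rm c}},\qquad \eta=\frac{\mathbb EK}{M_{\rm c}},\qquad \overline T_\eta=\frac{t_{\rm d}\,\mathbb EL}{M_{\rm c}}. \tag{3}$$
*With $\overline T_{\rm free}=(k-hp_{\rm s})t_{\rm bs}-h(\eta t_{\rm bs}-\overline T_\eta)$, the delay is*
$$\overline T_{\rm dw}=\overline T_{\rm free}+\frac h{M_{\rm c}}\mathbb E\{(1-I)(t_{\rm bs}K-t_{\rm d}L)\}. \tag{4}$$
*Moreover, if $\psi(t)$ is a fixed integrable function of $(U(t),N(t),X(t))$, then*
$$\mathbb E\{(1-I)\psi\}=\omega h\,\mathbb E\Big\{I\sum_x\int_0^{t_{\rm d}L_x}\psi(s)\,ds\Big\}. \tag{5}$$

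*Proof.* Mark each node with its lifetime, type, requests and random choices. The resulting marked Poisson process is mixing, so together with the independent update clock it is ergodic.

An interval of length $\tau$ without requests leaves the link idle. Such intervals have positive probability, and hence occur infinitely often in the past and in the future. Thus $I(t)$ is a stationary function of the input, and the initial state of the link is eventually forgotten. By the ergodic theorem, an average over requests equals the expected total per unit time divided by the request rate $\omega M_{\rm c}$.

Given the nodes, the requests are Poisson, and adding a request at $t$ does not change $I(t)$. By the Mecke equation, the average of a per-request quantity $Y_x$ is therefore $\mathbb E\{\sum_xY_x\}/M_{\rm c}$. This gives (3). A miss has delay $kt_{\rm bs}$, and a hit has delay $(k-R_x)t_{\rm bs}-I(t_{\rm bs}K_x-t_{\rm d}L_x)$. This gives (4).

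Finally, the set of busy times is the disjoint union of the actual sessions. By Campbell's formula, both sides of (5) equal the expected integral of $\psi$ over this set per unit time. ∎

Thus $\overline T_{\rm free}$ is the delay without contention. We compute it first.

## IV. Download From Storage Nodes

Probabilities for a *typical request* are averages over all requests, as in Proposition 1. The first lemma describes what such a request sees. The second replaces the recursion in [6, Lemmas 4–6].

**Lemma 1.** *Given $U=u$, the number of listed nodes that stay beyond time $t\ge0$ is Poisson with mean $n_{\rm c}\Phi(u+t)$. At a typical request, $U$ has its stationary law. Given $U=u$, the other nodes have their stationary law and are independent of the requester. The requester's remaining lifetime $O$ and listing indicator $R$ satisfy*
$$\Pr\{O>t\mid U=u\}=\Phi(t),\qquad \Pr\{O>t,\,R=1\mid U=u\}=\frac{n_{\rm c}}{M_{\rm c}}\Phi(u+t).$$

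*Proof.* A node that arrived at time $-s$ stays beyond $t$ with probability $\Pr\{T_\ell>s+t\}$. Integration over $s>0$ at rate $M_{\rm c}\lambda$ gives $M_{\rm c}\Phi(t)$. For listed nodes we integrate over $s>u$ at rate $n_{\rm c}\lambda$, which gives $n_{\rm c}\Phi(u+t)$. For every $u$, the nodes present form a Poisson process of total mass $M_{\rm c}$. By the Mecke equation, the typical requester is an independent extra point drawn from the normalized intensity. ∎

**Lemma 2.** *Given $U=u$, let $Q_j(u)$ be the probability that the first $j$ attempts of a typical request succeed, if the requester never leaves and continues until a failure. Put $\phi_i=\Phi(u+it_{\rm d})$. Then $Q_0=1$. For $j\ge1$, we have $Q_j(u)=0$ if $\phi_j=0$, and otherwise $Q_j(u)=(\phi_j/\phi_0)P_j(u)$, where*
$$P_j(u)=\Pr\Big\{\sum_{i=0}^{j-1}\frac{\xi_i}{\phi_i}\le n_{\rm c}\Big\}=1-\sum_{i=0}^{j-1}e^{-n_{\rm c}\phi_i}\prod_{\substack{0\le l<j\\ l\ne i}}\frac{\phi_l}{\phi_l-\phi_i}. \tag{6}$$

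*Proof.* See Appendix A. ∎

**Theorem 1.** *Consider the network of Section II with any lifetime distribution of finite mean, and define*
$$w_j=\Phi(jt_{\rm d})\,\mathbb E\{Q_j(U)\},\qquad v_j=\frac{n_{\rm c}}{M_{\rm c}}\,\mathbb E\{\Phi(U+jt_{\rm d})Q_j(U)\}.$$
*The imagined session of a typical request delivers at least $j$ symbols with probability $w_j$ for $0\le j<k$, and delivers $k$ symbols with probability $w_k-v_k$. Furthermore,*
$$p_{\rm s}=v_0,\qquad \eta=\sum_{j=1}^kw_j-v_k,\qquad \overline T_\eta=t_{\rm d}\Big(\sum_{j=0}^{k-1}w_j-v_{k-1}\Big). \tag{7}$$
*For exponential lifetimes of rate $\mu$ and $\Delta>0$, put $q=e^{-\mu t_{\rm d}}$, $r=e^{-\mu\Delta}$, $z_i=n_{\rm c}q^i$ and $c_{ij}=\prod_{0\le l<j,\ l\ne i}(1-q^{i-l})^{-1}$. Then*
$$w_j=q^{2j}\Big(1-\sum_{i=0}^{j-1}c_{ij}\,\frac{{\rm E}_1(rz_i)-{\rm E}_1(z_i)}{\mu\Delta}\Big), \tag{8}$$
$$v_j=\frac{n_{\rm c}\,q^{2j}}{M_{\rm c}\,\mu\Delta}\Big(1-r-\sum_{i=0}^{j-1}c_{ij}\,\frac{e^{-rz_i}-e^{-z_i}}{z_i}\Big), \tag{9}$$
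*where ${\rm E}_1(z)=\int_z^\infty e^{-s}s^{-1}ds$ is the exponential integral.*

*Proof.* At least $j$ symbols are delivered exactly when $j\le k-R$, the requester stays beyond $jt_{\rm d}$, and the first $j$ helpers exist and complete their attempts. By Lemmas 1 and 2, the last two conditions hold with probability $w_j$, and they hold together with $R=1$ with probability $v_j$. The first condition is automatic for $j<k$, and means $R=0$ for $j=k$. This gives the distribution and $p_{\rm s}$. Summing the tail probabilities gives $\eta$.

By (2), attempt $j+1$ takes place exactly when at least $j$ symbols are delivered and $j+1\le k-R$. This has probability $w_j$ for $j\le k-2$, and $w_{k-1}-v_{k-1}$ for $j=k-1$. Summation gives $\overline T_\eta$.

For exponential lifetimes, $Q_j=q^jP_j$ and $P_j(u)=1-\sum_{i<j}c_{ij}\exp(-z_ie^{-\mu u})$. Averaging over $u$ with the substitution $s=z_ie^{-\mu u}$ gives (8) and (9). ∎

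The description of the cluster in [6, Lemma 1] is not exact, because it weights an update interval by the probability that it contains a request, instead of by its number of requests. For example, Lemma 1 above shows that a request sees $(M_{\rm c}+1)p_{\rm s}$ listed nodes on average, for every $\omega$. The mean of the distribution in [6, Lemma 1] tends to $M_{\rm c}p_{\rm s}/(1-e^{-M_{\rm c}})$ as $\omega\to\infty$, with $p_{\rm s}$ as in (7).

## V. Download Under Contention

We now turn to the last term of (4). Its two factors are dependent, since a long list produces both long busy periods and large gains. In this section we assume that $t_{\rm d}\le t_{\rm bs}$ and that the lifetime has hazard rate at most $\mu$:
$$\Pr\{T_\ell>t+s\}\ge e^{-\mu s}\Pr\{T_\ell>t\},\qquad s,t\ge0. \tag{10}$$
Exponential, hyperexponential, Erlang and Pareto lifetimes all satisfy (10) for some $\mu$. Put $\varepsilon=\mu\tau$.

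If no node left during the session, $K_x$ and $L_x$ would equal $K_x^\circ=\min\{k,X\}-R_x$ and $L_x^\circ=\min\{k,X+1\}-R_x$. The first of these is the count used for instantaneous transfers in [8]. Their sums over $x$ are
$$K^\circ=N\min\{k,X\}-X,\qquad L^\circ=N\min\{k,X+1\}-X,$$
and $0\le K^\circ\le L^\circ\le kN-X$. Define the instantaneous load $A=\omega ht_{\rm d}L^\circ$ and put $a=A/(1+A)$. Our expression for the delay is
$$\overline T^\star=\overline T_{\rm free}+\frac h{M_{\rm c}}\mathbb E\{a\,(t_{\rm bs}K^\circ-t_{\rm d}L^\circ)\}. \tag{11}$$
The first term is given by Theorem 1. The second is also explicit, since for a function $g$ of $(N,X)$,
$$\mathbb E\,g(N,X)=\mathbb E\sum_{i,m\ge0}\pi_i\big(n_{\rm c}\Phi(U)\big)\,\pi_m\big(M_{\rm c}-n_{\rm c}\Phi(U)\big)\,g(i+m,i).$$

The load enters the error bound through
$$b=\sum_{m\ge0}\pi_m(M_{\rm c})\frac{\omega h\tau(m+1)}{1+\omega h\tau(m+1)}\le\frac{\omega h\tau(M_{\rm c}+1)}{1+\omega h\tau(M_{\rm c}+1)}<1, \tag{12}$$
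where the first inequality is Jensen's. Let $\bar a=\omega h\tau N/(1+\omega h\tau N)$, so that $a\le\bar a$. Suppose that $Y$ counts the nodes present whose own type and arrival time satisfy a given condition, which may depend on $U$. The Mecke equation gives
$$\mathbb E\{\bar aY\mid U\}=b\,\mathbb E\{Y\mid U\}. \tag{13}$$
In particular, $\mathbb E\{aK^\circ\}\le\mathbb E\{aL^\circ\}\le kM_{\rm c}b$.

The next two lemmas bound the effect of mobility on one session and on the state of the cluster.

**Lemma 3.** *For every node $x$ present at time $0$,*
$$0\le L_x^\circ-L_x\le K_x^\circ-K_x,\qquad \mathbb E\{K_x^\circ-K_x\mid\mathcal F\}\le2\varepsilon K_x^\circ.$$

*Proof.* See Appendix B. ∎

For a piecewise constant process $Y$, let ${\rm Up}_s(Y)$ and ${\rm Dn}_s(Y)$ be the total sizes of its upward and downward jumps in $(0,s]$.

**Lemma 4.** *For $f=K^\circ$ and for $f=L^\circ$,*
$$\mathbb E\,{\rm Up}_s(af)=\mathbb E\,{\rm Dn}_s(af)\le4\mu s\,kM_{\rm c}b.$$

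*Proof.* See Appendix C. ∎

**Theorem 2.** *Assume (10) and $t_{\rm d}\le t_{\rm bs}$. For all $k$, $n_{\rm c}$, $M_{\rm c}$, $\omega$, $h$ and $\Delta$,*
$$|\overline T_{\rm dw}-\overline T^\star|\le4\,\varepsilon\,b\,h\,(2T_{\rm ref}+\tau). \tag{14}$$

*Proof.* Let $(\hat f,f)$ be either $(K,K^\circ)$ or $(L,L^\circ)$. Put $\psi=f/(1+A)$ and $B=\varepsilon kM_{\rm c}b$. Since $f=\psi+af$ and $af=A\psi$, identity (5) gives
$$\begin{aligned}\mathbb E\{(1-I)f\}-\mathbb E\{af\}&=\mathbb E\{(1-I)\psi\}-\mathbb E\{IA\psi\}\\&=\mathbb E\{I\Gamma\}-\omega ht_{\rm d}\,\mathbb E\{I(L^\circ-L)\psi\},\end{aligned} \tag{15}$$
where
$$\Gamma=\omega h\sum_x\int_0^{t_{\rm d}L_x}\big(\psi(s)-\psi\big)\,ds.$$
Both $I$ and $\psi$ are $\mathcal F$-measurable. By Lemma 3, the subtracted term in the last line of (15) lies between $0$ and $2\varepsilon\,\mathbb E\{af\}\le2B$.

To bound $\Gamma$, write
$$A\big(\psi(s)-\psi\big)=\big[a(s)f(s)-af\big]+\big(A-A(s)\big)\psi(s).$$
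Since $0\le f\le L^\circ$ at all times, we have $0\le\omega ht_{\rm d}\psi(s)\le a(s)$. The last term therefore lies between $0$ and $a(s)(L^\circ-L^\circ(s))$. As $a$ is an increasing function of $L^\circ$, that number in turn lies between $0$ and $aL^\circ-a(s)L^\circ(s)$. Hence
$$A\big(\psi(s)-\psi\big)\le V(s),\qquad V(s)={\rm Up}_s(af)+{\rm Dn}_s(aL^\circ).$$

The function $V$ is nonnegative and nondecreasing, so $\int_0^SV\le(S/\tau)\int_0^\tau V$ for $0\le S\le\tau$. Also $\omega h\sum_xt_{\rm d}L_x\le A$. It follows that
$$\Gamma\le\frac1\tau\int_0^\tau V(s)\,ds,$$
including when $A=0$, since then $\Gamma=0$. By Lemma 4, the right side has mean at most $4B$. Exchanging ${\rm Up}$ and ${\rm Dn}$ bounds $-\Gamma$ in the same way. Thus $|\mathbb E\{I\Gamma\}|\le4B$, and (15) yields
$$-6B\le\mathbb E\{(1-I)f\}-\mathbb E\{af\}\le4B.$$

Lemma 3 also gives $(1-2\varepsilon)f\le\mathbb E\{\hat f\mid\mathcal F\}\le f$. If $\varepsilon\le1/2$, then
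$$\mathbb E\{(1-I)\hat f\}\ge(1-2\varepsilon)\big(\mathbb E\{af\}-6B\big)\ge\mathbb E\{af\}-8B.$$
If $\varepsilon>1/2$, the same lower bound holds because $\mathbb E\{af\}\le8B$. In both cases,
$$-8B\le\mathbb E\{(1-I)\hat f\}-\mathbb E\{af\}\le4B.$$
Inserting both choices of $f$ in (4) and (11), we obtain
$$-\varepsilon bh(8T_{\rm ref}+4\tau)\le\overline T_{\rm dw}-\overline T^\star\le\varepsilon bh(4T_{\rm ref}+8\tau).$$
Since $\tau\le T_{\rm ref}$, this proves (14). ∎

Caching can make the delay much smaller than $T_{\rm ref}$, so a relative bound is more informative.

**Corollary 1.** *Under the assumptions of Theorem 2, for $k\ge2$,*
$$\left|\frac{\overline T_{\rm dw}}{\overline T^\star}-1\right|\le4\Big(2+\frac{t_{\rm d}}{t_{\rm bs}}\Big)\Big(\frac k{k-1}\Big)^2\mu\tau\le48\,\mu\tau.$$

*Proof.* Put $D=kN-X$, $\beta=\omega ht_{\rm d}$ and $g=t_{\rm bs}K^\circ-t_{\rm d}L^\circ$. By Lemma 3, $t_{\rm bs}K-t_{\rm d}L\le g$. Dropping the delay of the misses from (11), we get
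$$\overline T^\star\ge\frac h{M_{\rm c}}\mathbb E\Big\{t_{\rm bs}D-\frac g{1+\beta L^\circ}\Big\}\ge\frac{ht_{\rm bs}}{M_{\rm c}}\,\mathbb E\Big\{\frac{\beta D^2}{1+\beta D}\Big\},$$
where the second step uses $g\le t_{\rm bs}L^\circ$ and $L^\circ\le D$. Since $(k-1)N\le D\le kN$, the last fraction is at least $(1-1/k)^2kN\bar a$. By (13), $\overline T^\star\ge(1-1/k)^2\,bhT_{\rm ref}$. Now divide (14) by this bound. ∎

## VI. Download Delay for Large Codes

Theorem 2 is useful when $\mu\tau$ or the load is small. For large codes, neither needs to be small. In this section lifetimes are exponential with rate $\mu$. We fix positive $\mu$, $\Delta$, $\tau$, $T_{\rm ref}$, $h$, $c$ and $\Lambda$, and let $k\to\infty$ with
$$n_{\rm c}=ck\le M_{\rm c},\qquad \omega hM_{\rm c}=\Lambda. \tag{16}$$
Thus $c$ is the average redundancy in the cluster and $\Lambda$ is the total rate of hits.

For $u\in[0,\Delta)$, define
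$$\theta(u)=\frac1\mu\ln\big(1+c\mu\tau e^{-\mu u}\big),\qquad S_u=\min\Big\{\tau,\ \theta(u),\ \frac{\xi_0}{2\mu}\Big\}.$$
The RV $S_u$ is the limiting length of a session that starts at list age $u$. Its three terms correspond to completion, exhaustion of the list, and a departure during an attempt. The next lemma makes this precise.

**Lemma 5.** *Let $Z(t)=M_{\rm c}^{-1}\sum_x\Pr\{t_{\rm d}L_x>t\mid\mathcal F\}$. Under (16),*
$$\int_0^\tau\mathbb E\big|Z(t)-e^{-2\mu t}\,\mathbb 1\{t<\theta(U)\}\big|\,dt=O(k^{-1/2}).$$

*Proof.* See Appendix D. ∎

Sessions need not start at uniformly distributed list ages. We account for this with the Markov chain
$$u\longmapsto\big(u+S_u+\xi_1/\Lambda\big)\bmod\Delta, \tag{17}$$
where fresh RVs are used at each step.

**Lemma 6.** *The chain (17) has a unique stationary law $\nu$, and $\nu$ has a positive density. Put*
$$\overline S=\int\mathbb E\{S_u\}\,\nu(du)=\int\frac{1-e^{-2\mu\min\{\tau,\theta(u)\}}}{2\mu}\,\nu(du).$$
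*There is a bounded $\Delta$-periodic function $\chi$, with mean $1/(1+\Lambda\overline S)$ over a period, such that*
$$\chi(u)+\Lambda\,\mathbb E\int_0^{S_u}\chi(u+t)\,dt=1,\qquad 0\le u<\Delta. \tag{18}$$

*Proof.* See Appendix E. ∎

**Theorem 3.** *For exponential lifetimes and under the scaling (16),*
$$\overline T_{\rm dw}=T_{\rm ref}-h\Big(\frac{T_{\rm ref}}\tau-1\Big)\frac{\overline S}{1+\Lambda\overline S}+O(k^{-1/2}), \tag{19}$$
*uniformly in $M_{\rm c}\ge n_{\rm c}$.*

*Proof.* Apply (5) with $\psi(t)=\chi(U+t)$ and condition on $\mathcal F$. This gives
$$\frac1{1+\Lambda\overline S}=\mathbb E\,\chi(U)=\mathbb E\Big\{I\Big(\chi(U)+\Lambda\int_0^\tau Z(t)\chi(U+t)\,dt\Big)\Big\}.$$
For $t<\tau$, we have $\Pr\{S_u>t\}=e^{-2\mu t}\mathbb 1\{t<\theta(u)\}$. The function $\chi$ is bounded and does not depend on $k$. By Lemma 5 and (18), the right side is therefore $\mathbb EI+O(k^{-1/2})$.

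Next, (5) with $\psi=1$ reads $1-\mathbb EI=\Lambda t_{\rm d}\,\mathbb E\{IL\}/M_{\rm c}$. Hence
$$\frac{t_{\rm d}\,\mathbb E\{IL\}}{M_{\rm c}}=\frac{\overline S}{1+\Lambda\overline S}+O(k^{-1/2}).$$
By (2), $0\le L-K\le N$. Equation (4) thus becomes
$$\overline T_{\rm dw}=T_{\rm ref}-h(t_{\rm bs}-t_{\rm d})\frac{\mathbb E\{IL\}}{M_{\rm c}}+O(t_{\rm bs}).$$
Since $t_{\rm bs}=T_{\rm ref}/k$ and $t_{\rm bs}/t_{\rm d}=T_{\rm ref}/\tau$, this proves (19). ∎

**Corollary 2.** *In Theorem 3, suppose that $\tau<T_{\rm ref}$, and put*
$$c^\star=e^{\mu\Delta}\,\frac{e^{\mu\tau}-1}{\mu\tau},\qquad y=\frac{1-e^{-2\mu\tau}}{2\mu\tau}.$$
*For every $c\ge c^\star$, the limiting delay is*
$$\overline T_\infty=T_{\rm ref}-h(T_{\rm ref}-\tau)\frac y{1+\Lambda\tau y}. \tag{20}$$
*For every $c<c^\star$, it is strictly larger.*

*Proof.* The inequality $\theta(u)\ge\tau$ holds for all $u<\Delta$ exactly when $c\ge c^\star$, and then $\overline S=\tau y$. Otherwise $\theta<\tau$ on an interval, which has positive $\nu$-measure, so $\overline S<\tau y$. The limit in (19) is strictly decreasing in $\overline S$. ∎

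This also shows that the order $\varepsilon b$ in (14) cannot be improved for the expression (11). Take $c\ge c^\star$ and put $\rho=\Lambda\tau$. Since $ce^{-\mu\Delta}>1$, both $K^\circ/(kM_{\rm c})$ and $L^\circ/(kM_{\rm c})$ tend to $1$ in mean. Also $b\to\rho/(1+\rho)$. By Lemma 5 and (2), both $\overline T_\eta/\tau$ and $\eta/k$ tend to $y$. Therefore
$$\frac{\overline T^\star-\overline T_{\rm dw}}{h(T_{\rm ref}-\tau)}\longrightarrow\frac\rho{1+\rho}-\frac{\rho y^2}{1+\rho y}\ \ge\ \frac\rho{1+\rho}(1-y),$$
and $1-y=\varepsilon+O(\varepsilon^2)$.

## VII. Numerical Results and Comparison

We evaluate the bounds for the parameters used in [6]: exponential lifetimes, $M_{\rm c}=30$, $\mu=1$, $\omega=0.02$, $h=1$ and $T_{\rm ref}=1$. The second column of the table follows from (12) and (14), and holds for every code and update interval. The last two columns come from Corollary 2, with the total request rate kept at $\Lambda=0.6$. No entry is a simulation result.

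| $t_{\rm bs}/t_{\rm d}$ | Bound on the error of $\overline T^\star$ | $c^\star$ for $\Delta=1$ | Speed-up $T_{\rm ref}/\overline T_\infty$ |
|---|---|---|---|
| 10 | $5\cdot10^{-2}$ | 2.86 | 4.42 |
| 100 | $5\cdot10^{-4}$ | 2.73 | 39.0 |
| 1000 | $5\cdot10^{-6}$ | 2.72 | 385 |

For $\Delta=1$, the redundancy $c=3$ chosen in [6] is above the threshold in all three cases. More redundancy would not lower the large-code limit.

We next examine the treatment of contention in [6]. Proposition 1 and equation (11) of that paper combine to give the product formula
$$\overline T_{\rm prod}=(k-hp_{\rm s})t_{\rm bs}-\frac{h(\eta t_{\rm bs}-\overline T_\eta)}{1+\omega hM_{\rm c}\overline T_\eta}.$$
The simulations in [6] support it at light load. It can fail at high load, even when $p_{\rm s}$, $\eta$ and $\overline T_\eta$ are given their exact values, as we now assume.

**Proposition 2.** *Let lifetimes be exponential, $h=1$, $n_{\rm c}=k$ and $\omega M_{\rm c}\tau=\rho$. Let $k\to\infty$ and $\tau\to0$, with positive $\rho$, $\mu$, $\Delta$ and $T_{\rm ref}$ fixed. With $\varphi=(1-e^{-\mu\Delta})/(\mu\Delta)$,*
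$$1-\frac{\overline T_{\rm dw}}{T_{\rm ref}}\to\frac1{\rho\mu\Delta}\ln\frac{1+\rho}{1+\rho e^{-\mu\Delta}},\qquad 1-\frac{\overline T_{\rm prod}}{T_{\rm ref}}\to\frac\varphi{1+\rho\varphi}.$$
*As $\Delta\to\infty$, the ratio of the second limit to the first tends to $\rho/\ln(1+\rho)$, which is unbounded in $\rho$.*

*Proof.* By the law of large numbers for Poisson RVs, $K^\circ/(kM_{\rm c})$ and $L^\circ/(kM_{\rm c})$ converge in mean to $e^{-\mu U}$. Hence $A\to\rho e^{-\mu U}$. By Lemma 3, both $\eta/k$ and $\overline T_\eta/\tau$ tend to $\mathbb Ee^{-\mu U}=\varphi$, which gives the second limit. By (11) and Theorem 2, the first limit is $\mathbb E\{e^{-\mu U}/(1+\rho e^{-\mu U})\}$, which has the stated value. For large $\Delta$, the two limits are asymptotic to $\ln(1+\rho)/(\rho\mu\Delta)$ and $1/(\mu\Delta)$, respectively. ∎

## VIII. Conclusions

We solved the contention-free D2D session in the model of [6] exactly, for all lifetimes of finite mean. For bounded hazard rates and $t_{\rm d}\le t_{\rm bs}$, we determined the delay with contention up to an explicit error that is valid at every load. For exponential lifetimes, we found the large-code limit and the least redundancy that minimizes it. We have not obtained an exact closed form for the delay with contention at finite $k$. There, our result is the two-sided bound of Theorem 2.

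## Appendix A: Proof of Lemma 2

If $j\ge1$ and $\phi_j=0$, then almost surely no listed node stays beyond $jt_{\rm d}$, and $Q_j(u)=0$. Assume that $\phi_j>0$.

Give the listed nodes other than the requester independent uniform labels in $[0,n_{\rm c}]$, and always choose the available helper with the smallest label. This rule has the same law as uniform choice. Indeed, condition on all departure times and on the earlier choices. The nodes available now were available at every earlier attempt and were never chosen, so their labels remain exchangeable.

By Lemma 1, the labels, marked with the departure times, form a Poisson process. The labels of nodes that stay beyond $t$ have intensity $\Phi(u+t)$. Extend this marked process to labels in $[0,\infty)$. Put $y_0=0$, and for $i<j$ let $y_{i+1}$ be the first label above $y_i$ whose node stays beyond $it_{\rm d}$.

By the strong Markov property in the label variable, the gaps $y_{i+1}-y_i$ are independent and exponential with rates $\phi_i$. The node at $y_{i+1}$ stays beyond $(i+1)t_{\rm d}$ with probability $\phi_{i+1}/\phi_i$, independently of the gaps and of the other selected nodes.

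After $i$ successful attempts, every node with label at most $y_i$ has been used or has left. The next helper is therefore the node at $y_{i+1}$ if $y_{i+1}\le n_{\rm c}$, and there is none otherwise. Hence
$$Q_j(u)=\Pr\{y_j\le n_{\rm c}\}\prod_{i=0}^{j-1}\frac{\phi_{i+1}}{\phi_i}=\frac{\phi_j}{\phi_0}P_j(u).$$
The rates $\phi_i$ are distinct. Partial fraction expansion of the Laplace transform $\prod_{i<j}\phi_i/(\phi_i+s)$ gives the second form in (6). ∎

## Appendix B: Proof of Lemma 3

Put $m=K_x^\circ=\min\{k-R_x,X-R_x\}$. Clearly $K_x\le m$. The first claim follows from (2) and $L_x^\circ=\min\{k-R_x,m+1\}$.

Fix $m$ listed nodes other than $x$, and let $D$ be the number of them that leave by time $(m-1)t_{\rm d}$. By (10), $\mathbb E\{D\mid\mathcal F\}\le m(m-1)\mu t_{\rm d}$.

Call attempt $j$ *interrupted* if it takes place, has a helper, and the helper or $x$ leaves during it. By (10), applied at the start of the attempt, this has conditional probability at most $2\mu t_{\rm d}$.

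Suppose that $K_x=j-1<m$, so that attempt $j$ takes place and fails. If it is interrupted, the shortfall $m-K_x$ equals $m-j+1$. Otherwise no helper is available, and each of the $m$ fixed nodes has been used or has left. In that case $m\le j-1+D$, and the shortfall is at most $D$. Therefore
$$\mathbb E\{m-K_x\mid\mathcal F\}\le2\mu t_{\rm d}\sum_{j=1}^m(m-j+1)+m(m-1)\mu t_{\rm d}=2\mu t_{\rm d}m^2\le2\varepsilon m.\qquad∎$$

## Appendix C: Proof of Lemma 4

The process $af$ is stationary, and its variation on $(0,s]$ is integrable because the number of nodes present at some time in $[0,s]$ is Poisson. Its upward and downward variations therefore have equal means. It suffices to bound the downward one.

Use primes for values just after a jump. We have $af-a'f'=a(f-f')+f'(a-a')$. The last term is positive only if $L^{\circ\prime}<L^\circ$. In that case $f'\le L^{\circ\prime}$ gives
$$f'(a-a')\le\frac{a'\,(L^\circ-L^{\circ\prime})}{1+A}\le a\,(L^\circ-L^{\circ\prime}).$$
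Thus
$$(af-a'f')^+\le\bar a\,(f-f')^++\bar a\,(L^\circ-L^{\circ\prime})^+. \tag{21}$$
We show that, for either choice of $f$, the sum of $\bar a(f-f')^+$ over the jumps has mean at most $2\mu kM_{\rm c}b$ per unit time. The lemma then follows from (21).

Write $f=\sum_xf_x$ with $f_x=\min\{k-R_x,\,G_x+\delta\}$. Here $G_x=X-R_x$ is the number of other listed nodes, and $\delta=0$ for $K^\circ$ and $\delta=1$ for $L^\circ$.

*Arrivals.* An arrival adds a nonnegative term and decreases no $G_x$. It does not decrease $f$.

*Departures.* The term $f_x$ disappears if $x$ leaves. If another listed node leaves, $f_x$ drops by one when $G_x+\delta\le k-R_x$, and is unchanged otherwise. In the former case there are $G_x\le f_x$ such nodes. The drops of $f$, summed over all possible departing nodes, thus total at most $2f\le2(kN-X)$. Each node leaves with intensity at most $\mu$. By (13), departures contribute at most
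$$2\mu b\,(kM_{\rm c}-\mathbb EX) \tag{22}$$
per unit time.

*Updates.* These occur only if $\Delta>0$. An update leaves $N$ unchanged and increases $X$ by the number $Y$ of unlisted storage nodes. It decreases $f$ by at most $Y$, and $\mathbb EY=n_{\rm c}(1-\Phi(\Delta))$. By (1) and (10), $-\Phi'\le\mu\Phi$. Applying (13) just before the update, we find that updates contribute at most
$$\frac{bn_{\rm c}}\Delta\big(1-\Phi(\Delta)\big)\le\frac{\mu bn_{\rm c}}\Delta\int_0^\Delta\Phi(u)\,du=\mu b\,\mathbb EX \tag{23}$$
per unit time. The sum of (22) and (23) is at most $2\mu kM_{\rm c}b$. ∎

## Appendix D: Proof of Lemma 5

Since $0\le Z(t)\le N/M_{\rm c}$, the interval $[\tau-t_{\rm d},\tau]$ contributes $O(1/k)$. For $t<\tau-t_{\rm d}$, put $j=\lfloor t/t_{\rm d}\rfloor\le k-2$. By (2), $t_{\rm d}L_x>t$ is equivalent to $K_x\ge j$.

Given the past, each attempt succeeds with probability at most $q^2$, where $q=e^{-\mu t_{\rm d}}$. Together with Lemmas 1 and 2, and with $P_0=1$, this gives
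$$Z(t)\le q^{2j}\frac N{M_{\rm c}},\qquad \mathbb E\{Z(t)\mid U=u\}=q^{2j}P_j(u).$$
We compare $Z(t)$ with this upper bound if $t<\theta(u)$, and with $0$ otherwise. Since $\mathbb E|N/M_{\rm c}-1|\le M_{\rm c}^{-1/2}$ and $|q^{2j}-e^{-2\mu t}|\le2\mu t_{\rm d}$, we obtain
$$\mathbb E\Big\{\big|Z(t)-e^{-2\mu t}\mathbb 1\{t<\theta(u)\}\big|\ \Big|\ U=u\Big\}\le\big|P_j(u)-\mathbb 1\{t<\theta(u)\}\big|+M_{\rm c}^{-1/2}+2\mu t_{\rm d}. \tag{24}$$
The last two terms are $O(k^{-1/2})$.

Define
$$\Sigma=\frac1k\sum_{i=0}^{j-1}e^{\mu(u+it_{\rm d})}\xi_i,\qquad m(t)=\frac1\tau\int_0^te^{\mu(u+s)}\,ds.$$
By (6), $P_j(u)=\Pr\{\Sigma\le c\}$. Uniformly in $u<\Delta$ and $t<\tau$, the RV $\Sigma$ has mean $m(t)+O(1/k)$ and variance $O(1/k)$. Hence $\mathbb E(\Sigma-m(t))^2\le C/k$ for a constant $C$. Moreover, $m(\theta(u))=c$ and $m'\ge1/\tau$. Chebyshev's inequality gives
$$\big|P_j(u)-\mathbb 1\{t<\theta(u)\}\big|\le\min\Big\{1,\ \frac{C\tau^2}{k\,(t-\theta(u))^2}\Big\}.$$
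The integral of the right side over $t$ is $O(k^{-1/2})$, uniformly in $u$. Integrating (24) completes the proof. ∎

## Appendix E: Proof of Lemma 6

Let $\mathsf P$ be the transition operator of (17), and put $s(u)=\mathbb E\{S_u\}$. Because of the term $\xi_1/\Lambda$, every transition has a density of at least $\Lambda e^{-\Lambda\Delta}$ on $[0,\Delta)$.

By Doeblin's theorem [16, Ch. 16], a chain whose transition laws all dominate one nonzero measure has a unique stationary law. It converges to that law geometrically in total variation, uniformly in the starting point. The law $\nu=\nu\mathsf P$ inherits the lower bound on the density. The function $G=\sum_{j\ge0}(\mathsf P^js-\overline S)$ is thus bounded, and it solves the Poisson equation $G-\mathsf PG=s-\overline S$.

Extend $G$ periodically and define
$$W(u)=\int_0^\infty\Lambda e^{-\Lambda t}G(u+t)\,dt,\qquad \chi=\frac{1+\Lambda(W-G)}{1+\Lambda\overline S}.$$
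The function $W$ is periodic and Lipschitz, with $W'=\Lambda(W-G)$ almost everywhere. This gives the stated mean of $\chi$. Since $\mathbb E\,W(u+S_u)=\mathsf PG(u)$, the left side of (18), multiplied by $1+\Lambda\overline S$, equals
$$1+\Lambda(W-G)+\Lambda s+\Lambda(\mathsf PG-W)=1+\Lambda\overline S.\qquad∎$$
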